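# Pairwise Majority Is Asymptotically the Most Robust Fair Voting Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who may rewrite $t$ of $n$ votes can overturn any election that lies close to the decision boundary of the voting rule. With two candidates, Harper's inequality shows that majority leaves the fewest such elections among balanced rules. Heilman asked for a counterpart with $k\ge3$ candidates, and for the isoperimetric inequality for several sets that it seems to require.

This paper proves such an inequality, with a sharp leading constant, and answers the question asymptotically for fixed $k$ and $\sqrt n\ll t\ll n$. If all candidates must be equally protected, the largest possible fraction of robust profiles is $\exp(-(6\frac{k-1}{k+1}+o(1))t^2/n)$. Pairwise majority attains it, whereas the exponent of plurality is $(k+1)/3$ times larger. If the candidates need only win equally often, a one-dimensional threshold rule is optimal, and every optimal rule essentially protects at most two candidates. For budgets of order $\sqrt n$, an explicit rule is optimal up to a factor of two in the budget.

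## 1. Introduction

A voting rule is a classifier whose inputs can be tampered with. Its outcome should survive the corruption of some votes, and it should not favor any candidate. For two candidates these goals agree. When $n$ is odd, majority is the most robust rule under which both win equally often, whatever the adversary's budget [11, Proposition 2.3].

Heilman [11, Section 2.2] asked for an analogue with more candidates. He observed that it might need a version of Harper's inequality for multiple sets, and left open whether one can be proved. The usual concentration bounds examine one or two sets at a time, so their exponent does not depend on how many sets must be kept apart.

This paper frames the question in the terms of Tran, Zhu, Fioretto and Van Hentenryck [19]: the cost of fairness can be read from the *distance to the decision boundary*. The paper (1) proves a sharp inequality for the distances among several subsets of a Hamming space, and (2) deduces that pairwise majority has the optimal exponent among fair rules while plurality does not. It then (3) finds the optimum among balanced rules and shows that it is necessarily unfair, (4) bounds the further cost of neutrality, and (5) gives a near-optimal rule for budgets of order $\sqrt n$.

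Unlike the two-candidate theorem, these results are asymptotic. The exact optimum for $t=O(\sqrt n)$ and for $t=\Theta(n)$ is not determined here.

## 2. Related work

**Fairness and robustness.** Tran et al. [19] study two Gaussians on the line and show that the threshold equalizing the class errors minimizes the average distance to the boundary. They do not consider voting or Hamming perturbations. Fawzi et al. [6] bound the robustness of arbitrary multi-class classifiers by applying Gaussian isoperimetry to each class separately. Margins of particular families of voting rules are studied in [18, 20].

**Isoperimetry.** Harper solved the one-set problem on the cube [9] and gave bounds for larger alphabets [10]. Alon, Boppana and Spencer [1] found the sharp one-set exponent for $\sqrt n\ll t\ll n$. In the present setting it lies between $2$ and $9/4$, and it is the best earlier bound on the exponent in Theorem 6.1 that I know of. The multi-set inequalities of [5, 8] are spectral and give decay that is only exponential in the distance. Milman and Neeman [14] solved the multi-set problem for Gaussian perimeter, which concerns infinitesimal Euclidean perturbations.

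**Techniques.** The main proof combines Marton's sequential coupling [13], Plotkin's averaging over pairs [17], and the classical comparison of mean difference with standard deviation (see [16]). These suffice for binary ballots. For larger alphabets, several distributions need not have a coupling that is optimal for all pairs at once [2], and removing this loss is the main new step. That step integrates along a noise semigroup, as Otto and Villani do [15], and bounds a dual total correlation (see [3]). The induction in Proposition A.2 is in the style of Bobkov [4]. The rule of Section 8 resembles the rounding scheme of Kleinberg and Tardos [12].

## 3. Problem Settings

There are $n$ voters, $k\ge2$ candidates and $q$ possible ballots. A *rule* is a map $f:[q]^n\to[k]$. Two formats are considered: *single-choice* ballots ($q=k$), as in [11], and *ranked* ballots ($q=k!$). Profiles carry the uniform measure $\mu$ and the Hamming distance $d$.

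Throughout, $k$ and $q$ are fixed and $n\to\infty$. The notation $a\ll b$ means $a/b\to0$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and
$$z_k=\Phi^{-1}(1/k),\qquad \sigma^2=\frac{\lfloor q/2\rfloor\lceil q/2\rceil}{q^2}\in\Big[\frac29,\frac14\Big],\qquad E_m=\frac{6(m-1)}{m+1}.$$

## 4. Preliminaries

### 4.1 Robustness

The distance $\Delta(x,f)$ of a profile to the decision boundary is the largest $t$ such that $f(y)=f(x)$ whenever $d(x,y)\le t$. Put
$$A_i(t)=\{x: f(x)=i,\ \Delta(x,f)\ge t\},\qquad r_i(t)=\mu(A_i(t)),\qquad R_t(f)=\sum_i r_i(t).$$
Thus $1-R_t(f)$ is the fraction of profiles that the adversary can overturn. Balls of radius $t$ around points of different sets $A_i(t)$ are disjoint, so
$$d(A_i(t),A_j(t))>2t\qquad(i\ne j).\tag{1}$$
A sequence of rules has *exponent* $E$ if $R_t(f)=\exp(-(E+o(1))t^2/n)$. A smaller exponent means a more robust rule.

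### 4.2 Fairness

A rule is *balanced* if each candidate wins with probability $1/k$. It is *fair* if $r_1(t)=\dots=r_k(t)$ for every $t\ge0$. It is *neutral* if renaming the candidates on the ballots renames the winner accordingly. Neutral rules are fair, and fair rules are balanced. Two-candidate majority has all three properties, so each of them gives a version of Heilman's question.

## 5. Implications for Election Design

The table lists the exponents proved below for single-choice ballots.

| Candidates | Best balanced rule | Best fair rule | Plurality |
|---|---|---|---|
| 2 | 2 | 2 | 2 |
| 3 | 9/4 | 3 | 4 |
| 4 | 2 | 18/5 | 6 |
| 10 | 2 | 54/11 | 18 |
| $k\to\infty$ | 2 | 6 | $\infty$ |

Fairness has a price as soon as there are three candidates, but it multiplies the exponent by less than three. The loss of plurality grows without bound. These figures count profiles uniformly. At such budgets robust profiles are rare under every balanced rule, so the table compares designs and does not forecast real elections.

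## 6. Which Rule Is Most Robust?

This section states the main results. Their proofs are in Appendix A.

### Three Rules for Uniform Ballots

- **Plurality ($f_P$).** On single-choice ballots, the candidate with the most votes wins. A tie is resolved by the earliest voter who chose a tied candidate. This rule is neutral.

- **Pairwise majority ($f_C$).** On ranked ballots, elect the candidate who beats each rival in a strict majority of the rankings. If there is none, elect the first voter's favorite. This rule is neutral.

  For single-choice ballots, identify the candidates with $\mathbb Z_k$. Give voter $a$ a bijection $\pi_a:\mathbb Z_k\to[k]$, cycling through all $k!$ bijections. Read her ballot $c$ as the ranking that puts candidate $i$ in position $\pi_a(i-c)$. Elect the pairwise-majority winner if there is one, and otherwise the candidate on the first ballot. Adding $1$ to every ballot adds $1$ to the winner, so this rule is fair.

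- **The quantile rule ($f_Q$).** Fix a set $H$ of $\lfloor q/2\rfloor$ ballots. Sort the profiles by their number of ballots in $H$, and cut the list into $k$ equal consecutive parts. This rule is balanced.

### Relationships Between the Rules

The first result identifies the best fair rule.

**Theorem 6.1.** *Let $\sqrt n\ll t\ll n$. For every rule and every $2\le m\le k$, the $m$-th largest of $r_1(t),\dots,r_k(t)$ is at most*
$$\exp\big(-(E_m-o(1))\,t^2/n\big).$$
*In particular, no fair rule has exponent below $E_k$. In both ballot formats, $f_C$ has exponent $E_k$. Plurality has exponent $2(k-1)=\frac{k+1}{3}E_k$.*

The upper bound assumes neither anonymity nor monotonicity. On ranked ballots it also shows that pairwise majority has the best exponent among neutral rules. The next result requires only balance.

**Theorem 6.2.** *If $\sqrt n\ll t\ll n^{2/3}$, then*
$$\max_{f\text{ balanced}}R_t(f)=(1+o(1))\,R_t(f_Q)=(2+o(1))\,\Phi\Big(z_k-\frac{t}{\sigma\sqrt n}\Big).$$
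*For all $\sqrt n\ll t\ll n$, both the optimal balanced rule and $f_Q$ have exponent $1/(2\sigma^2)$.*

Bounding each candidate separately would give the factor $k$ in place of $2$. The improvement holds because at most two candidates can come close to their individual optimum simultaneously.

**Corollary 6.3.** *Let $k\ge3$ and $\sqrt n\ll t\ll n$. Every fair rule satisfies*
$$R_t(f)\le e^{-(3/4-o(1))t^2/n}R_t(f_Q).$$
*If a rule has exponent $1/(2\sigma^2)$, then two candidates win all but a fraction $e^{-(3/4-o(1))t^2/n}$ of its robust profiles.*

### The Distance Between Decision Regions

By (1), a robust rule is a family of large sets that are far apart. The results above rest on the following inequality of Harper type.

**Theorem 6.4.** *For all $q,m\ge2$ there is a constant $C$ with the following property. For every $n$ and all nonempty $A_1,\dots,A_m\subseteq[q]^n$, with $D=\frac1m\sum_i\log\frac1{\mu(A_i)}$,*
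$$\binom m2^{-1}\sum_{i<j}d(A_i,A_j)\le\sqrt{\frac{2(m+1)}{3(m-1)}\,nD}+C\,n^{1/3}D^{2/3}.$$

The last term is of lower order when $D\ll n$. The robust sets of $f_C$ show that the leading constant cannot be reduced for $q=m$ or $q=m!$.

The constant comes from a count that resembles the threshold calculation in [19]. Suppose that set $i$ biases a given ballot by an amount $y_i$, at a cost proportional to $y_i^2$, and order the biases increasingly. The total distance from a threshold to a collection of points has slope equal to the number of points below it minus the number above. Raising $y_l$ therefore adds separation at rate $2l-m-1$. This rate is largest in magnitude at the extremes and vanishes at the median. Two sets can both be extreme, but with three or more, some must take the inefficient middle positions. The best biases are proportional to $2l-m-1$, which is the net number of pairwise wins of the $l$-th lowest candidate in a ranking.

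Passing from one voter to $n$ takes more than a coupling. For $i=1,2,3$, mix the uniform law on $[3]$ with weight $\epsilon$ of the uniform law on $[3]\setminus\{i\}$. These laws are at pairwise total variation distance $\epsilon/2$, yet in any joint coupling a random pair disagrees with probability at least $2\epsilon/3$. The proof shows that, after slight smoothing, the surplus disagreements cancel when tested against a Lipschitz function.

## 7. Beyond Equal Protection

On ranked ballots, neutrality costs nothing beyond fairness. On single-choice ballots it can cost much more.

**Theorem 7.1.** *Let $\sqrt n\ll t\ll n$. Every neutral rule on single-choice ballots satisfies $R_t(f)\le\exp(-(k-o(1))t^2/n)$.*

Since $k>E_k$ for $k\ge4$, no neutral rule attains the fair optimum in that case. The best neutral exponent lies between $k$ and the value $2(k-1)$ of plurality. This gap is not closed here.

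## 8. A Near-Optimal Rule for Smaller Budgets

For $2\le m\le k$, let $\epsilon_m(a)=\pm1$ according to the $m$-th binary digit of $a$, and put
$$S_m(x)=\sum_{a=1}^n\epsilon_m(a)\big(\mathbf 1\{x_a\in H\}-|H|/q\big).$$
The *sequential quota rule* $f_S$ treats $m=k,k-1,\dots,2$ in turn. It gives candidate $m$ the $q^n/k$ unassigned profiles with the smallest $S_m$, and gives candidate $1$ the rest. It is balanced and does not depend on the budget.

**Theorem 8.1.** *If $t/(\sigma\sqrt n)\to u\in(0,\infty)$, then*
$$\liminf R_t(f_S)\ \ge\ k\,\Phi(z_k-2u)\ \ge\ \limsup\max_{f\text{ balanced}}R_{2t}(f).$$

The loss is a factor of two in the budget, for any number of candidates.

## 9. Conclusions

For $\sqrt n\ll t\ll n$, the optimality of majority extends to more candidates in two different ways. Pairwise majority is asymptotically optimal when candidates are equally protected, and the quantile rule is asymptotically optimal when they merely win equally often. A single inequality for the distances among several sets shows that the two goals cannot be met together. The exact optimum outside this range, and the best neutral exponent for single-choice ballots, remain open.

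## Appendix A. Missing Proofs

Write $U$ for the uniform law on $[q]$, $\mathrm{TV}$ for total variation distance, and $\mathrm{KL}$ for relative entropy. The proofs use the chain rule for $\mathrm{KL}$, Pinsker's inequality $\mathrm{TV}^2\le \mathrm{KL}/2$, and the data-processing bound
$$Q(B)\log\frac1{\mu(B)}\le \mathrm{KL}(Q\|\mu)+\log2.\tag{2}$$

They also use three facts about a standardized binomial variable $W_n$ with fixed success probability [7]:

- Its distribution function is within $O(n^{-1/2})$ of $\Phi$.
- Each tail beyond $x$ equals $(1+o(1))\Phi(-x)$ for $1\ll x\ll n^{1/6}$.
- Each tail beyond $x$ equals $e^{-(1+o(1))x^2/2}$ for $1\ll x\ll\sqrt n$.

The proof of Theorem 6.4 relies on no other theorem of this paper.

### Proof of Theorem 6.1

**i) Upper bound.** Suppose that, along a subsequence, $m$ of the sets $A_i(t)$ have measure at least $e^{-Et^2/n}$ for a fixed $E<E_m$. The constant under the root in Theorem 6.4 is $4/E_m$. By (1),
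$$2t\le 2t\sqrt{E/E_m}+O\big(t\,(t/n)^{1/3}\big),$$
which fails for large $n$.

**ii) Pairwise majority.** Let $s_j(a)=1$ if the ranking of voter $a$ puts candidate $1$ above $j$, and $s_j(a)=-1$ otherwise. Put $M_j=\sum_as_j(a)$ and $B_a=\sum_{j\ne1}s_j(a)$. One vote changes $M_j$ by at most $2$, so $A_1(t)$ contains the event that $M_j>2t$ for all $j\ne1$.

In both formats, $B_a$ is uniform on $\{-(k-1),-(k-3),\dots,k-1\}$. It has mean $0$ and variance $(k^2-1)/3$. For a uniform ranking, symmetry gives $\mathbb E s_j(a)=0$ and $\mathbb E[s_j(a)B_a]=(k+1)/3$. For single-choice ballots, these two identities hold after averaging over any $k!$ consecutive voters.

Fix $\epsilon>0$, and let $Q$ have density $\prod_a(1+\theta B_a)$ with $\theta=6(1+\epsilon)t/((k+1)n)$. Under $Q$, each $M_j$ has mean $2(1+\epsilon)t+O(1)$ and variance at most $n$. Chebyshev's inequality gives $Q(A_1(t))\to1$. Since $\theta\to0$,
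$$\mathrm{KL}(Q\|\mu)=(1+o(1))\frac{n\theta^2(k^2-1)}6=(1+o(1))(1+\epsilon)^2E_k\frac{t^2}n.$$
Apply (2) and let $\epsilon\to0$. Because $f_C$ is fair, part i) gives the matching upper bound.

**iii) Plurality.** Let $N_j$ count the votes for $j$. A profile lies in $A_1(t)$ if $N_1-N_j>2t$ for all $j\ne1$, and only if $N_1-N_j\ge2t$ for all $j\ne1$. Summing the latter inequalities gives $N_1\ge n/k+2t(k-1)/k$. This event has probability $\exp(-(2(k-1)+o(1))t^2/n)$.

For the lower bound, repeat part ii) with $B_a=k\mathbf 1\{x_a=1\}-1$ and $\theta=2(1+\epsilon)t/n$. Then $N_1-N_j$ has mean $n\theta$, and the relative entropy is $(1+o(1))n\theta^2(k-1)/2$. ∎

### Proof of Theorem 6.2

Put $u=t/(\sigma\sqrt n)$. For a balanced rule, the $t$-neighborhood of $A_i(t)$ has measure at most $1/k$. Proposition A.1 below gives $r_i(t)\le e^{-(1-o(1))u^2/2}$ throughout the range.

If $u\ll n^{1/6}$, the error term in that proposition is $o(1/u)$. Since $(\log\Phi)'(z)=O(1+|z|)$, it follows that $r_i(t)\le(1+o(1))\Phi(z_k-u)$. Use this for the two largest $r_i(t)$. By Theorem 6.1 with $m=3$, the others are at most $e^{-(3-o(1))t^2/n}$. They are negligible because $1/(2\sigma^2)\le9/4$.

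For $f_Q$, the number of ballots in $H$ is binomial with variance $\sigma^2n$, and one vote changes it by at most $1$. After standardization, the first and last cuts lie at $z_k+O(n^{-1/2})$ and $-z_k+O(n^{-1/2})$. Every profile more than $u$ below the first cut or above the last is robust. The binomial tail estimates give the matching lower bounds. ∎

Write $A^{+s}$ for the set of points within distance $s$ of $A$.

**Proposition A.1.** *Let $t\ll n$ and $u=t/(\sigma\sqrt n)$. If $\mu(A^{+t})\le1/k$, then*
$$\Phi^{-1}(\mu(A))\le z_k-u+O\big(u(u+\sqrt{\log n})/\sqrt n\big).$$

*Proof.* Let $\zeta_s=\Phi^{-1}(\mu(A^{+s}))$. One may assume $\zeta_0\ge z_k-u$, so that $\zeta_s\in[z_k-u,z_k]$ for $0\le s\le t$. Take $Z=|z_k|+u+\sqrt{2\log n}$. Then $\varphi(Z)\le\varphi(\zeta_s)/n$, and Proposition A.2 gives
$$\Phi(\zeta_{s+1})-\Phi(\zeta_s)\ge h_n(1-1/n)\varphi(\zeta_s).$$
On $[\zeta_s,\zeta_s+h_n]$ one has $\varphi\le e^{Zh_n}\varphi(\zeta_s)$. Hence
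$$\zeta_{s+1}-\zeta_s\ge h_n(1-1/n)e^{-Zh_n}\ge\frac{1-O(Z/\sqrt n)}{\sigma\sqrt n}.$$
Sum over $s<t$. ∎

**Proposition A.2.** *Let $Z\ge1$ and $C_0=20q^2$, and put*
$$h_n=\frac1{\sigma\sqrt n+C_0Z},\qquad G(v)=\big(\varphi(\Phi^{-1}(v))-\varphi(Z)\big)_+.$$
*Every $A\subseteq[q]^n$ satisfies $\mu(A^{+1}\setminus A)\ge h_nG(\mu(A))$.*

*Proof.* The function $G$ is $Z$-Lipschitz. Where it is positive, $G''=-1/\varphi(\Phi^{-1}(v))\ge-1/G$. The claim holds for $n=0$ because $G(0)=G(1)=0$.

Let $A\subseteq[q]^{n+1}$ have last-coordinate slices of measures $v_1,\dots,v_q$, with mean $v$, maximum $M$ and range $L$. Write $h=h_n$, $\lambda=Zh\le1/C_0$, $\beta=\sigma^2h^2/2$ and $w=hG(v)$. One may assume $w>0$. Slice $c$ of $A^{+1}$ contains every slice of $A$, and also the neighborhood of slice $c$. By induction,
$$\mu(A^{+1}\setminus A)\ge b:=\frac1q\sum_c\max\{hG(v_c),\,M-v_c\}.$$

The first step is to show that
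$$b\ge w\big(1-\beta(1+14q\lambda)\big).\tag{3}$$
This is immediate if $M-v\ge w$. Otherwise $L\le q(M-v)\le qw$, so $G$ stays within a factor $1\pm q\lambda$ of $G(v)$ on the interval spanned by the $v_c$. The variance of $q$ numbers with range $L$ is at most $\sigma^2L^2$. Taylor's formula therefore gives
$$\frac1q\sum_chG(v_c)\ge w\Big(1-\frac{\beta(L/w)^2}{1-q\lambda}\Big).\tag{4}$$

If $L/w\le1+2q\lambda$, then (3) follows from $(1+2x)^2/(1-x)\le1+14x$ on $[0,1/2]$. If $L/w>1+2q\lambda$, the smallest slice satisfies $M-v_c-hG(v_c)\ge q\lambda w$, so $b$ exceeds the left side of (4) by at least $\lambda w$. The loss in (4) is at most $2\beta q^2w\le\lambda w$, and hence $b\ge w$. This proves (3).

Next, $\sigma\sqrt{n+1}\le1/h-(C_0-1)Z$. Consequently,
$$\frac h{h_{n+1}}\ge1+\frac{h\sigma}{2\sqrt{n+1}}\ge1+\beta\big(1+(C_0-1)\lambda\big).$$
The product of the right side with $1-\beta(1+14q\lambda)$ is at least $1+\beta\lambda(C_0-1-14q)-4\beta^2$. This is at least $1$, because $4\beta\le\lambda$. Thus (3) gives $b\ge h_{n+1}G(v)$. ∎

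### Proof of Corollary 6.3

Both claims follow from Theorems 6.1 and 6.2, since $E_k\ge E_3=3$ and $1/(2\sigma^2)\le9/4$. ∎

### Proof of Theorem 6.4

Below, $C$ denotes constants depending only on $q$ and $m$. The cases $D=0$ and $D>n$ are trivial, so assume $0<D\le n$. Put $\eta=(D/n)^{1/3}$. Let $\nu_i$ be the smoothed law that Proposition A.3 provides for $A_i$, and note that $\log(1/\mu(A_i))\le mD$.

**i) One coupling for all sets.** Generate profiles $X^1,\dots,X^m$ one voter at a time, and let $\mathcal F_a$ be their joint history through voter $a$. Let $p_i^a$ be the conditional law under $\nu_i$ of vote $a$ given the prefix $X^i_{<a}$. For each ballot $c$, give all $m$ profiles the vote $c$ with probability $\min_ip_i^a(c)$. With the remaining probability, draw their votes independently from the normalized residual laws.

Each $X^i$ then has law $\nu_i$. Moreover, given $\mathcal F_a$, the suffix $X^i_{>a}$ has law $\nu_i(\cdot\mid X^i_{\le a})$, because each later vote has a conditional law determined by that profile's own prefix.

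Given $\mathcal F_{a-1}$, the probability that the votes at $a$ are not all equal is at most
$$\sum_c\max_i\big(1/q-p_i^a(c)\big)\le\sum_i\mathrm{TV}(p_i^a,U)=:\tau_a.$$
Put $K_a=\frac1m\sum_i\mathrm{KL}(p_i^a\|U)$. The chain rule, Proposition A.3(a) and Pinsker's inequality give
$$\sum_a\mathbb EK_a\le D,\qquad\sum_a\mathbb E\tau_a^2\le m^2D/2.\tag{5}$$

**ii) Cancellation of surplus disagreements.** Fix $i\ne j$. Write $X=X^i$, $Y=X^j$ and $g=d(\cdot,A_j)$, which is $1$-Lipschitz. By Proposition A.3(b),
$$d(A_i,A_j)\le\mathbb Eg(X)-\mathbb Eg(Y)+C\sqrt{\eta nD}.\tag{6}$$
Telescope the difference as $g(X)-g(Y)=\sum_aT_a$, where
$$T_a=g(X_{<a},X_a,Y_{>a})-g(X_{<a},Y_a,Y_{>a}).$$

Condition on $\mathcal F_{a-1}$. Let $\kappa_c$ be the law of $Y_{>a}$ given $Y_{<a}$ and $Y_a=c$, and define
$$\kappa=\sum_cp_j^a(c)\kappa_c,\qquad\rho_a=\max_c\mathrm{TV}(\kappa_c,\kappa),\qquad\bar g(c)=\int g(X_{<a},c,y)\,\kappa(dy).$$
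These quantities are $\mathcal F_{a-1}$-measurable, and $\max\bar g-\min\bar g\le1$.

Given $\mathcal F_a$, the suffix $Y_{>a}$ has law $\kappa_{Y_a}$. Also, $|T_a|\le\mathbf 1\{X_a\ne Y_a\}$ for every value of the suffix. Replacing $\kappa_{Y_a}$ by $\kappa$ gives
$$\mathbb E[T_a\mid\mathcal F_a]\le\bar g(X_a)-\bar g(Y_a)+2\rho_a\mathbf 1\{X_a\ne Y_a\}.$$
The conditional mean of $\bar g(X_a)-\bar g(Y_a)$ depends only on the two marginal laws, and not on how they were coupled. Therefore
$$\mathbb E[T_a\mid\mathcal F_{a-1}]\le\mathrm{TV}(p_i^a,p_j^a)+2\rho_a\tau_a.\tag{7}$$

By Proposition A.3(c) and Pinsker's inequality, the conditional mutual information satisfies
$$I(Y_a;Y_{>a}\mid Y_{<a})=\mathbb E\sum_cp_j^a(c)\,\mathrm{KL}(\kappa_c\|\kappa)\ge\frac\eta{2q}\,\mathbb E\rho_a^2.$$
Proposition A.3(d) then yields $\sum_a\mathbb E\rho_a^2\le CD/\eta^2$. By (5) and Cauchy–Schwarz, $\sum_a\mathbb E\rho_a\tau_a\le CD/\eta$. Both $\sqrt{\eta nD}$ and $D/\eta$ equal $n^{1/3}D^{2/3}$, so (6) and (7) give
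$$d(A_i,A_j)\le\sum_a\mathbb E\,\mathrm{TV}(p_i^a,p_j^a)+Cn^{1/3}D^{2/3}.\tag{8}$$

**iii) Averaging.** Inequality (8) holds for all pairs on the same probability space. Average it over the pairs and apply Proposition A.4 to each voter. By (5) and Cauchy–Schwarz,
$$\sum_a\mathbb E\Big[\sqrt{4K_a/E_m}+CK_a\Big]\le\sqrt{4nD/E_m}+CD.$$
Since $D\le n^{1/3}D^{2/3}$, the theorem follows. ∎

**Proposition A.3.** *Let $A\subseteq[q]^n$ have measure $e^{-D}$, and let $0<\eta\le1$. There is a random profile $Y$, with law $\nu$, such that:*

- *(a) $\mathrm{KL}(\nu\|\mu)\le D$;*
- *(b) $|\mathbb Eg(Y)-\mathbb E_\mu[g\mid A]|\le\sqrt{\eta nD/2}$ for every $1$-Lipschitz $g$;*
- *(c) given any set of other votes, each value of $Y_a$ has probability at least $\eta/(4q)$;*
- *(d) $\sum_aI(Y_a;Y_{>a}\mid Y_{<a})\le2D/\eta$.*

*Proof.* Start from a uniform point of $A$ and resample each vote independently from $U$ at rate $1$. Let $Y^s$ be the profile at time $s$, with law $\nu^s$. Let $P_a$ be the conditional law of vote $a$ given all the others, and put $J(s)=\sum_a\mathbb E\,\mathrm{KL}(P_a\|U)$. For any function $g$ and any $s>0$,
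$$\frac{d}{ds}\mathbb Eg(Y^s)=\sum_a\mathbb E\sum_c\big(1/q-P_a(c)\big)\,g(Y^s_{<a},c,Y^s_{>a}).\tag{9}$$

The derivative of $\mathrm{KL}(\nu^s\|\mu)$ is the right side of (9) evaluated at $g=\log(d\nu^s/d\mu)$. It equals
$$-\sum_a\mathbb E\big[\mathrm{KL}(P_a\|U)+\mathrm{KL}(U\|P_a)\big]\le-J(s).$$
Thus (a) holds at all times, and $\int_0^\eta J\le D$. Choose $s\in[\eta/2,\eta]$ with $J(s)\le2D/\eta$, and set $Y=Y^s$.

For $1$-Lipschitz $g$, the right side of (9) is at most $\sum_a\mathbb E\,\mathrm{TV}(P_a,U)\le\sqrt{nJ/2}$ in absolute value. Integration and Cauchy–Schwarz give (b). Each vote has been resampled with probability $1-e^{-s}\ge\eta/4$, independently of the other votes, which gives (c). Finally,
$$I(Y_a;Y_{>a}\mid Y_{<a})\le\log q-\mathrm{H}(Y_a\mid Y_{<a},Y_{>a})=\mathbb E\,\mathrm{KL}(P_a\|U),$$
where $\mathrm H$ is Shannon entropy. Summing over $a$ gives (d). ∎

**Proposition A.4.** *Let $p_1,\dots,p_m$ be laws on $[q]$, and let $K=\frac1m\sum_i\mathrm{KL}(p_i\|U)$. With $C$ depending only on $q$,*
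$$\binom m2^{-1}\sum_{i<j}\mathrm{TV}(p_i,p_j)\le\sqrt{4K/E_m}+CK.$$

*Proof.* For $b\in[-1,q-1]$, put $\psi(b)=(1+b)\log(1+b)-b$ and $y(b)=\operatorname{sign}(b)\sqrt{2\psi(b)}$. The function $y$ is continuous, vanishes only at $0$, and equals $b+O(b^2)$ there. Hence $|b-y(b)|\le Cy(b)^2$ on the whole interval.

Let $b_i(c)=qp_i(c)-1$ and $y_i(c)=y(b_i(c))$, and let $\mathbb E_c$ denote the average over ballots. Then $\mathbb E_cy_i^2=2\,\mathrm{KL}(p_i\|U)$, and
$$\mathrm{TV}(p_i,p_j)=\tfrac12\mathbb E_c|b_i-b_j|\le\tfrac12\mathbb E_c|y_i-y_j|+C\,\mathbb E_c(y_i^2+y_j^2).$$

For a fixed ballot, order the values as $y_{(1)}\le\dots\le y_{(m)}$. Counting the values on each side of $y_{(l)}$, and then applying Cauchy–Schwarz, gives
$$\sum_{i<j}|y_i-y_j|=\sum_l(2l-m-1)\,y_{(l)}\le\sqrt{\frac{m(m^2-1)}3\sum_iy_i^2}.$$
Divide by $m(m-1)$, average over $c$, and apply Jensen's inequality. The main term is at most $\sqrt{2K(m+1)/(3(m-1))}=\sqrt{4K/E_m}$. ∎

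### Proof of Theorem 7.1

Condition on the set of voters who chose candidate $1$ or $2$, and on all other votes. What remains is a uniform cube $\{1,2\}^N$. Exchanging the names $1$ and $2$ preserves this cube and, by neutrality, maps $A_1(t)$ onto $A_2(t)$. The two sets therefore have equal measure in the cube, and they are more than $2t$ apart.

Fix $\epsilon>0$ and suppose that $N\le2(1+\epsilon)n/k$. Theorem 6.4 with $q=m=2$ bounds this common measure, uniformly over such cubes, by
$$\exp\Big(-\Big(\frac k{1+\epsilon}-o(1)\Big)\frac{t^2}n\Big).$$
By Hoeffding's inequality, the other cubes have total probability $e^{-\Omega(n)}$, which is negligible because $t\ll n$. Let $\epsilon\to0$ and use $R_t(f)=k\,r_1(t)$. ∎

### Proof of Theorem 8.1

The second inequality follows by applying Proposition A.1, with budget $2t$, to each candidate.

For the first, note that $\sum_a\epsilon_l(a)\epsilon_m(a)=O(1)$ for $l\ne m$. By the central limit theorem, the variables $W_m=S_m/(\sigma\sqrt n)$ converge jointly to independent standard normals. The cutoff for $W_m$ tends to $z_m=\Phi^{-1}(1/m)$, by downward induction on $m$. Indeed, the profiles still unassigned at stage $m$ have measure $m/k$ and agree, up to measure $o(1)$, with $\{W_l>z_l\text{ for all }l>m\}$.

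One vote changes each $S_m$ by at most $1$. Candidate $m\ge2$ thus wins robustly when $S_m$ is more than $t$ below its cutoff and every $S_l$ with $l>m$ is more than $t$ above its own. Candidate $1$ needs only the latter conditions. Hence $\liminf R_t(f_S)\ge L_k$, where
$$L_1=1,\qquad L_m=\Phi(z_m-u)+\big(1-\Phi(z_m+u)\big)L_{m-1}.$$

Let $\chi(z)=\Phi(z-2u)/\Phi(z)$. This function is increasing because $\Phi$ is log-concave, and $\chi(z_1)=\chi(+\infty)=1=L_1$. Suppose that $L_{m-1}\ge\chi(z_{m-1})$. Both $z_{m-1}$ and $z_m+u$ exceed $z_m$, so
$$L_m\ge\Phi(z_m+u)\,\chi(z_m+u)+\big(1-\Phi(z_m+u)\big)\chi(z_{m-1})\ge\chi(z_m).$$
By induction, $L_k\ge\chi(z_k)=k\,\Phi(z_k-2u)$. ∎
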